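\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gP}{\mathcal{P}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\newcommand{\alg}{\texttt{DT-GDRO}}

\title{Sparsity at One Point Suffices: Gap-Dependent and Dimension-Free\\ Rates for Group Distributionally Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

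\begin{document}
\maketitle

\begin{abstract}
Nguyen, Mehta and Guzm\'an showed that group distributionally robust optimization (GDRO) with $K$ groups needs fewer samples if, at every hypothesis, at most $\beta$ groups dominate the others by a margin $\lambda$. In dimension $n$, their bound is $\tilde O(Kn/\lambda^2+(D^2G^2+\beta)/\eps^2)$. We give an efficient algorithm that finds an $\eps$-optimal hypothesis with $\tilde O(D^2G^2/\eps^2+\sum_i(\Delta_i+\eps)^{-2})$ samples, where $\Delta_i$ is the gap between the largest risk and the risk of group $i$ at a single optimal hypothesis. The algorithm knows nothing about the gaps. In particular, $\tilde O(K/\lambda^2+(D^2G^2+\beta)/\eps^2)$ samples suffice even if sparsity holds only at the optimum. This removes the dimension from the bound and answers a question of those authors. We prove lower bounds that match up to logarithmic factors. For small $\eps$ they match up to constants: the sample complexity of $(\lambda,\beta)$-sparse GDRO is then $\Theta((D^2G^2+\beta\ln(\beta/\delta))/\eps^2)$, where $\delta$ is the failure probability.
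\end{abstract}

\section{Introduction}

A model that serves several populations is often judged by the population it serves worst. Group distributionally robust optimization (GDRO) takes this as the training objective~\cite{Sagawa}. Given a convex set $\Theta\subset\mathbb R^n$ and sampling access to $K$ distributions with risks $R_1,\dots,R_K$, the learner must minimize $\max_iR_i(\theta)$ to accuracy $\eps$. If $\Theta$ has radius $D$ and the loss is bounded, convex and $G$-Lipschitz, the worst-case number of samples is $(D^2G^2+K)/\eps^2$ up to logarithmic factors~\cite{HJZ,Soma,Zhang}. We write $\tilde O$ for bounds that omit such factors.

Nguyen, Mehta and Guzm\'an~\cite{NMG} improved on this rate for $(\lambda,\beta)$-sparse instances. In these, every $\theta\in\Theta$ has a set of at most $\beta$ groups whose risks exceed all other risks by at least $\lambda$. Their main theorem gives the sample complexity
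\begin{equation}\label{eq:old}
O\left(\frac{Kn\ln(GDK/\delta)}{\lambda^2}+\frac{(D^2G^2+\beta)\ln(K/\delta)}{\eps^2}\right).
\end{equation}

This result has three limitations. The first term grows with the dimension, whereas the worst-case rate does not. The second term still depends on $K$. Finally, sparsity is required on all of $\Theta$. This excludes linear classification with a margin loss whenever $0\in\Theta$, because all groups have the same risk at $\theta=0$. The authors of~\cite{NMG} asked whether sparsity in a neighborhood of the optimum is enough, and suggested that an answer might need last-iterate convergence in stochastic games.

\subsection{Contributions and Techniques}

We address the three limitations with one algorithm, \alg{} (decoupled Tsallis GDRO). Theorem~\ref{thm:main} bounds its sample complexity in terms of the gaps between the risks at any one $\eps$-optimal hypothesis. Sparsity is thus needed at a single point, and no convergence of the iterates is used. The bound does not involve $n$, and the algorithm takes neither $\lambda$ nor $\beta$ as input. Table~\ref{tab} lists the consequences for sparse instances. Our lower bounds show that the term $K/\lambda^2$ and the factor $\ln(\beta/\delta)$ are both necessary.

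\begin{table}[t]
\centering\small
\caption{Sample complexity of $(\lambda,\beta)$-sparse GDRO, up to constants. Here $J=\ln(e+\min\{\lambda/\eps,K/\beta\})$. A bound is adaptive if the algorithm is given neither $\lambda$ nor $\beta$.}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llcc}
\toprule
Result & Bound & Sparse at & Adaptive?\\
\midrule
\cite[Thm.~3.4]{NMG} & $\frac{Kn\ln(GDK/\delta)}{\lambda^2}+\frac{(D^2G^2+\beta)\ln(K/\delta)}{\eps^2}$ & all $\theta$ & no\\
\cite[Thm.~4.1]{NMG} & the row above times $\ln(1/\eps)$ & all $\theta$ & yes\\
\cite[Thm.~C.1]{NMG} & $\tilde O\Big(\frac{KDG\sqrt{D^2G^2+\beta}}{\lambda^3\eps}\Big)+\frac{(D^2G^2+\beta)\ln(K/\delta)}{\eps^2}$ & all $\theta$ & no\\
\midrule
Corollary~\ref{cor:sparse} & $\frac{KJ\ln(K/\delta)}{\lambda^2}+\frac{D^2G^2+\beta\ln(K/\delta)}{\eps^2}$ & one $\theta$ & yes\\
Corollary~\ref{cor:sparse}, $\eps\le\lambda/K^5$ & $\frac{D^2G^2+\beta\ln(\beta/\delta)}{\eps^2}$ & one $\theta$ & yes\\
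\midrule
Theorem~\ref{thm:lbsparse} (lower bound) & $\frac{K\ln(1/\delta)}{\lambda^2}+\frac{D^2G^2+\beta\ln(\beta/\delta)}{\eps^2}$ & all $\theta$ & --\\
\bottomrule
\end{tabular}
\end{table}

As in earlier work, a min-player chooses hypotheses and a max-player chooses a distribution $q_t$ over the groups. The factor $n$ in~\eqref{eq:old} is the price of identifying the dominant groups at every iterate, and we never identify them. If both players have small regret, then $q_t$ puts little mass, on average, on groups that have a large gap at the optimum. This holds wherever the iterates are.

Three further steps turn this observation into a cost of about $\Delta_i^{-2}$ for a group with gap $\Delta_i$. First, risks are estimated from a separate sample, drawn from a flatter distribution than $q_t$. Second, rounds receive data-dependent weights. A round in which the max-player is still undecided among many groups counts for little, so the cost of early exploration is not multiplied by $1/\eps$. Third, each group has a confidence bonus that grows in proportion to its distance from the current estimate of the maximum risk. This gives high-probability bounds at a different scale for each group.

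\subsection{Related Works}

The saddle-point approach to GDRO goes back to Nemirovski et al.~\cite{Nem}, and near-optimal worst-case rates appear in~\cite{HJZ,Soma,Zhang}. Haghtalab, Jordan and Zhao~\cite{HJZ} obtain the additive term $K\ln(K/\delta)/\eps^2$ and show that it is necessary for finite hypothesis classes. Bai et al.~\cite{Bai} retain the worst-case rate while varying the number of samples per round. To our knowledge, the bounds of~\cite{NMG} are the best previous ones for sparse convex GDRO.

Our max-player is built from known bandit ideas. Its implicit normalization is that of Audibert and Bubeck~\cite{AB}. The separation of exploration from exploitation is due to Avner, Mannor and Shamir~\cite{AMS}. Rouyer and Seldin~\cite{RS} combined it with the Tsallis entropy of exponent $2/3$ (see also~\cite{JLL}), and our distributions $p_t$ and $q_t$ have the form they proposed. Confidence bonuses originate in EXP3.P~\cite{Auer}, and bounding the mass on suboptimal actions by the regret is the self-bounding technique~\cite{WL,ZS}.

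The closest use of self-bounding is by Ito, Luo, Tsuchiya and Wu~\cite{Ito}, who bound the pseudo-regret of Tsallis-INF in matrix games by the gaps at an equilibrium. Converted to a number of rounds, their bound charges $\tilde O(1/(\Delta_i\eps))$ for an action with gap $\Delta_i$. In our sampling model we obtain $\tilde O(1/\Delta_i^2)$, with high probability and for a convex min-player. Sums of inverse squared gaps are familiar from best-arm identification~\cite{MT,KCG}, whose change-of-measure argument we use in Theorem~\ref{thm:lbgap}. Maiti, Jamieson and Ratliff~\cite{MJR} give gap-dependent sample complexities for matrix games with two columns.

\section{Problem Setup}

We use the model of~\cite{NMG}. The set $\Theta\subset\mathbb R^n$ is compact and convex, and $\ell:\Theta\times\mathcal Z\to[0,1]$ is a known loss.

\begin{assumption}
Every $\theta\in\Theta$ has $\|\theta\|_2\le D$. For every $z$, the function $\ell(\cdot,z)$ is convex and $G$-Lipschitz. We write $\nabla\ell(\theta,z)$ for a subgradient of norm at most $G$.
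\end{assumption}

There are $K\ge2$ unknown distributions $\gP_1,\dots,\gP_K$ on $\mathcal Z$, and a query $i\in[K]$ returns a fresh sample from $\gP_i$. For a probability vector $q$ on $[K]$, let
\[
R_i(\theta)=\E_{z\sim\gP_i}[\ell(\theta,z)],\qquad \gL(\theta)=\max_iR_i(\theta),\qquad \phi(\theta,q)=\sum_iq_iR_i(\theta).
\]
Let $\theta^*$ minimize $\gL$, and call $\theta$ \emph{$\eps$-optimal} if $\gL(\theta)\le\gL(\theta^*)+\eps$. Throughout, $\eps\in(0,1]$, $\delta\in(0,1/2]$, and all hidden constants are absolute. An algorithm \emph{solves an instance with $N$ samples} if, with probability at least $1-\delta$, it draws at most $N$ samples and returns an $\eps$-optimal hypothesis.

\subsection{Sparsity at a Single Hypothesis}

The \emph{gap} of group $i$ at $\theta$ is $\Delta_i(\theta)=\gL(\theta)-R_i(\theta)\in[0,1]$.

\begin{definition}
Let $\lambda\in(0,1]$ and $\beta\in[K]$. An instance is \emph{$(\lambda,\beta)$-sparse at $\theta$} if at most $\beta$ groups have $\Delta_i(\theta)<\lambda$. It is \emph{globally $(\lambda,\beta)$-sparse} if every $\theta\in\Theta$ has a nonempty set $B$ of at most $\beta$ groups with $R_i(\theta)\ge R_j(\theta)+\lambda$ for all $i\in B$ and $j\notin B$.
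\end{definition}

The global notion is the one in~\cite{NMG}, and it implies sparsity at every $\theta$. Sparsity at $\theta^*$ is much weaker. For example, let $\Theta=[0,1]$, $R_1(\theta)=(1+\theta)/2$, and $R_i(\theta)=\theta$ for $i\ge2$. This instance is $(1/2,1)$-sparse at $\theta^*=0$. All risks are equal at $\theta=1$, so it is globally sparse only with $\beta=K$.

For the analysis, fix any $\eps$-optimal hypothesis $\theta^\circ$, for instance $\theta^*$. Write $\Delta_i=\Delta_i(\theta^\circ)$ and define
\begin{equation}\label{eq:H}
H(u)=\sum_{i=1}^K\frac1{(\Delta_i+u)^2},\qquad
\bar H=\sum_{i=1}^K\frac{\ln(e+\Delta_i/\eps)}{(\Delta_i+\eps)^2},\qquad
m=\big|\{i:\Delta_i<K^5\eps\}\big|.
\end{equation}
Some gap is zero, so $1\le m\le K$ and $\eps^{-2}\le H(\eps)\le\bar H$. The function $y\mapsto\ln(e+y)/(1+y)^2$ decreases on $[0,\infty)$. Hence $\bar H\le K/\eps^2$, and splitting the sum at $\Delta_i=K\eps$ gives $\bar H=O(H(\eps)\ln K)$.

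\section{Weighted Two-Player Zero-Sum Game Approach}\label{sec:game}

\alg{} (Algorithm~\ref{alg}) plays a game in which round $t$ has a weight $w_t>0$. Rounds are grouped into epochs $s=1,\dots,S$, and epoch $s$ ends when its weights sum to $4^s$. The parameters are
\begin{equation}\label{eq:par}
S=\Big\lceil\log_2\frac{14}\eps\Big\rceil,\quad
s_0=\max\{1,S-\lceil\log_4K\rceil\},\quad
\Gamma=2^S\sqrt{K\ln(eK)},\quad
\delta_s=\frac{2^{s-S}\delta}{10}.
\end{equation}

The min-player runs projected stochastic gradient descent. The max-player keeps a scale $\sigma_t>0$ and, for each group, an optimistic estimate $U_{i,t}$ of its cumulative weighted risk. This estimate includes a bonus $b_{i,t}$. Let $\nu_t$ be the unique number larger than $\max_iU_{i,t}$ with $\sum_i\sigma_t^2/(\nu_t-U_{i,t})^2=1$, and set
\begin{equation}\label{eq:pq}
x_{i,t}=\nu_t-U_{i,t},\qquad p_{i,t}=\frac{\sigma_t^2}{x_{i,t}^2},\qquad Z_t=\sum_ip_{i,t}^{3/2},\qquad q_{i,t}=\frac{p_{i,t}^{3/2}}{Z_t}.
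\end{equation}
Both $p_t$ and $q_t$ are probability vectors, and $K^{-1/2}\le Z_t\le1$. The number $Z_t$ is small when $p_t$ is spread over many groups. The max-player plays $q_t$, but in epoch $s$ it estimates the risks by sampling from
\begin{equation}\label{eq:pi}
\pi_{i,t}=\frac14\left(p_{i,t}+\frac{b_{i,t}^{-2}}{\sum_kb_{k,t}^{-2}}+\frac1K+\frac{\I{i\in A_s}}{|A_s|}\right).
\end{equation}
Here $A_s$ is a shortlist of groups that is updated once, after epoch $s_0$. Its only purpose is to replace $\ln K$ by $\ln m$ in the final bound.

\begin{algorithm}[t]
\caption{\alg}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $K,D,G,\eps,\delta$ and $\Theta$. Set $S,s_0,\Gamma,\delta_s$ by~\eqref{eq:par}.
\STATE Initialize $t=1$, any $\theta_1\in\Theta$, $U_1=b_1=(1,\dots,1)$, $\sigma_1=K^{-1/2}$ and $A_1=[K]$
\FOR{each epoch $s=1,\dots,S$}
\STATE Set $L_s=200\ln(|A_s|/\delta_s)$ and $\mathrm{rem}=4^s$
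\WHILE{$\mathrm{rem}>0$}
\STATE Compute $x_t,p_t,Z_t,q_t,\pi_t$ by~\eqref{eq:pq} and~\eqref{eq:pi}
\STATE Set $w_t=\min\Big\{\dfrac{\sigma_tZ_t}{2^sL_s},\ \dfrac{\sigma_t}{\sqrt KL_s},\ \dfrac1{D^2G^2},\ \mathrm{rem}\Big\}$ and $\kappa_t=\dfrac{w_tZ_t}{2^s\sigma_t}$
\STATE Draw $i_t\sim q_t$ and $z_t\sim\gP_{i_t}$; independently, draw $j_t\sim\pi_t$ and $z'_t\sim\gP_{j_t}$
\STATE Let $\theta_{t+1}$ be the projection of $\theta_t-D^22^{-s}w_t\nabla\ell(\theta_t,z_t)$ onto $\Theta$
\STATE Set $\hat R_{i,t}=\I{j_t=i}\,\ell(\theta_t,z'_t)/\pi_{i,t}$ for $i\in[K]$
\STATE Set $U_{t+1}=U_t+w_t\hat R_t+\kappa_tx_t$, \ $b_{t+1}=b_t+\kappa_tx_t$, \ $\sigma_{t+1}=(1+\kappa_t)\sigma_t$
\STATE Update $\mathrm{rem}\leftarrow\mathrm{rem}-w_t$ and $t\leftarrow t+1$
\ENDWHILE
\STATE Set $A_{s+1}=\{1\}\cup\{i:b_{i,t}\le\Gamma\}$ if $s=s_0$, and $A_{s+1}=A_s$ otherwise
\ENDFOR
\STATE \textbf{Return:} $\bar\theta=\sum_tw_t\theta_t\big/\sum_tw_t$
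\end{algorithmic}
\end{algorithm}

A round uses two samples, one subgradient, one projection, the solution of one monotone scalar equation, and $O(K)$ other operations. Let $E_s$ be the set of rounds in epoch $s$ and let $T_s$ be its last round. The total weight $W_s=\sum_{t\le T_s}w_t$ satisfies $4^s\le W_s\le\frac43\,4^s$.

Section~\ref{sec:regret} shows that the weighted regret is $O(\sqrt{W_s})$ on every instance, which gives correctness. Section~\ref{sec:rounds} uses the gaps to bound the number of rounds. The proofs are in Appendix~\ref{app:game}.

\subsection{Regret of the Two Players}\label{sec:regret}

The first lemma is deterministic. It says that $\nu_t$ grows little faster than the estimated payoff of the max-player.

\begin{lemma}\label{lem:pot}
For every $t\in E_s$, we have $\nu_{t+1}\le\nu_t+w_t\inp{q_t}{\hat R_t}+4\cdot2^{-s}w_t$.
\end{lemma}

The second says that the bonuses cover the estimation errors.

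\begin{lemma}\label{lem:bonus}
With probability at least $1-2\delta/5$, for all $s\in[S]$ and $i\in[K]$,
\[
\sum_{t\le T_s}w_tR_i(\theta_t)\le U_{i,T_s+1}+2^{s-1}.
\]
\end{lemma}

Combining these with the regret bound of gradient descent gives the following.

\begin{lemma}\label{lem:regret}
There is an event $\gG$ of probability at least $1-\delta$ on which, for all $s\in[S]$ and $\theta\in\{\theta^*,\theta^\circ\}$,
\begin{equation}\label{eq:regret}
\max_i\sum_{t\le T_s}w_tR_i(\theta_t)\le\sum_{t\le T_s}w_t\phi(\theta,q_t)+14\cdot2^s.
\end{equation}
On $\gG$, the output $\bar\theta$ is $\eps$-optimal and, with $c=53$, every $s\in[S]$ satisfies
\begin{equation}\label{eq:self}
\sum_{t\in E_s}w_t\sum_iq_{i,t}(\Delta_i+2^{-s})\le c\,2^s.
\end{equation}
\end{lemma}

\subsection{Bounding the Number of Rounds}\label{sec:rounds}

Inequality~\eqref{eq:self} forces $q_t$ to concentrate, on average, on groups with small gaps at $\theta^\circ$. This makes $Z_t$ large, hence $\sigma_t$ and the weights large, and hence the epochs short.

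\begin{lemma}\label{lem:rounds}
On $\gG$, every epoch satisfies $|E_s|\le1+4^sD^2G^2+(4c^2+8c)L_sH(2^{-s})$.
\end{lemma}

The same inequality shows that a group with a large gap accumulates a large bonus, and so leaves the shortlist.

\begin{lemma}\label{lem:short}
There is an absolute constant $K_0$ such that, on $\gG$, $|A_s|\le\max\{m+1,K_0\}$ for all $s>s_0$.
\end{lemma}

\subsection{Sample Complexity of \alg}

\begin{theorem}\label{thm:main}
Consider any GDRO instance and any $\eps$-optimal hypothesis $\theta^\circ$, and let $\bar H$ and $m$ be as in~\eqref{eq:H}. Then \alg{} solves the instance with
\[
O\left(\frac{D^2G^2}{\eps^2}+\bar H\ln\frac m\delta\right)
=O\left(\frac{D^2G^2}{\eps^2}+\ln\Big(\frac m\delta\Big)\sum_{i=1}^K\frac{\ln(e+\Delta_i/\eps)}{(\Delta_i+\eps)^2}\right)
\]
samples.
\end{theorem}

The algorithm does not depend on $\theta^\circ$, so the bound holds for the most favorable choice. The next theorem shows that the inverse squared gaps are necessary for every vector of gaps in $[0,1/8]^K$. Call an algorithm \emph{correct} on an instance if it returns a hypothesis that is not $\eps$-optimal with probability at most $\delta$.

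\begin{theorem}\label{thm:lbgap}
Let $\delta\le1/100$, $\eps\le\min\{1/80,DG/3\}$, and $\Delta\in[0,1/8]^K$ with $\Delta_1=0$. There is an instance with $n=1$, whose gaps at its unique optimum are $\Delta$, with the following property. If an algorithm is correct on all instances and solves this one with $N$ samples, then
\[
N=\Omega\left(\ln\Big(\frac1\delta\Big)\sum_{i=2}^K\frac1{(\Delta_i+\eps)^2}\right).
\]
\end{theorem}

\section{Adaptive Sample Complexity under Sparsity}\label{sec:sparse}

We now specialize to sparse instances. The proofs are in Appendix~\ref{app:sparse}.

\subsection{A Dimension-Free Adaptive Bound}

\begin{corollary}\label{cor:sparse}
Suppose that the instance is $(\lambda,\beta)$-sparse at some $\eps$-optimal hypothesis, and let $J=\ln(e+\min\{\lambda/\eps,K/\beta\})$. Then \alg{} solves it with
\begin{equation}\label{eq:new}
O\left(\frac{KJ\ln(K/\delta)}{(\lambda+\eps)^2}+\frac{D^2G^2+\beta\ln(K/\delta)}{\eps^2}\right)
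\end{equation}
samples. If $\eps\le\lambda\beta/K$, the first term can be dropped. If $\eps\le\lambda/K^5$, the bound improves to
\begin{equation}\label{eq:tight}
O\left(\frac{D^2G^2+\beta\ln(\beta/\delta)}{\eps^2}\right).
\end{equation}
\end{corollary}

The corollary holds for all valid pairs $(\lambda,\beta)$, so \alg{} adapts to the best one. To compare with~\cite{NMG}, assume $DG\ge1$ and $\eps\le1/2$. Since $J=O(\ln(1/\eps))$ and $J/(\lambda+\eps)^2\le1/(\lambda\eps)$, the bound~\eqref{eq:new} is never larger in order than their adaptive and dimension-free bounds in Table~\ref{tab}. The same holds for their semi-adaptive bound~\cite[Theorem~4.2]{NMG}, which is $O((D^2G^2+\max\{\ln K,\beta\})\ln(K/\delta)\ln(1/\eps)/\eps^2)$ under a hypothesis that implies $K/\lambda^2\le\ln(K)/\eps^2$.

Relative to~\eqref{eq:old}, which needs $\lambda$ as input, the factor $n$ becomes $J=O(\ln K)$. The earlier bound can be smaller only if both $n<J$ and $\eps>\lambda\beta/K$, and then by a factor $O(J/n)$. In that case, under the assumptions of~\cite{NMG}, one can alternate samples between the two algorithms, run each with failure probability $\delta/2$, and return the first output. This attains the smaller of the two bounds.

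\subsection{A Tight Bound in High-Precision Settings}

The lower bound in~\cite{NMG} is $\Omega((D^2G^2+\beta)/\eps^2)$. We strengthen it as follows.

\begin{theorem}\label{thm:lbsparse}
Let $2\le\beta\le K$, $\lambda\le1/8$, $\delta\le1/100$ and $\eps\le\min\{\lambda,1/80,DG/(3\sqrt\beta)\}$. Suppose that an algorithm, which may know $\lambda$ and $\beta$, solves every globally $(\lambda,\beta)$-sparse instance of every dimension with $N$ samples. Then
\[
N=\Omega\left(\frac{K\ln(1/\delta)}{\lambda^2}+\frac{D^2G^2+\beta\ln(\beta/\delta)}{\eps^2}\right).
\]
\end{theorem}

In this range of parameters, \eqref{eq:new} is optimal up to a factor $O(\ln^2K)$. When also $\eps\le\lambda/K^5$, the bound~\eqref{eq:tight} is optimal up to an absolute constant. In that regime, global sparsity with known parameters and sparsity at one point with unknown parameters have the same sample complexity. We have not tried to optimize the exponent $5$.

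\section{Conclusion and Future Work}

The gaps at one near-optimal hypothesis control the sample complexity of convex GDRO, in any dimension and without prior knowledge. For sparse instances, this gives the optimal rate up to constants at high precision and up to $O(\ln^2K)$ at moderate precision. We do not know whether the factor $\ln(e+\Delta_i/\eps)$ in Theorem~\ref{thm:main} is necessary. It arises because every group is sampled afresh in each epoch, so reusing samples across epochs might remove it.

\appendix

\section{Proofs for Section~\ref{sec:game}}\label{app:game}

From~\eqref{eq:par}, we have $14/\eps\le2^S\le28/\eps$, $\delta_s\le1/20$ and $\sum_s\delta_s\le\delta/5$. The sequence $L_s$ is non-increasing and at least $200$. The sequences $\sigma_t$ and $b_{i,t}$ are increasing, and
\begin{equation}\label{eq:U}
U_{t+1}=b_{t+1}+\sum_{\tau\le t}w_\tau\hat R_\tau.
\end{equation}
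Every round other than the last of its epoch has $w_t\ge\min\{2^{-S}/(KL_1),(DG)^{-2}\}$. The number of rounds is therefore bounded by a deterministic constant.

Let $\E_t$ denote expectation given the history before round $t$. This history determines $\theta_t,q_t,\pi_t,w_t$ and the epoch of round $t$. We can thus apply martingale inequalities to a range of epochs by setting all other terms to zero. We use two such inequalities, for fixed $a,V,B>0$. First, for bounded adapted $X_t\ge0$,
\begin{equation}\label{eq:lowtail}
\Pr\Big(\sum_t(\E_tX_t-X_t)\ge a\ \text{ and }\ \sum_t\E_tX_t^2\le V\Big)\le e^{-a^2/(2V)}.
\end{equation}
Indeed, $e^{-y}\le1-y+y^2/2$ for $y\ge0$, so $\exp\big(\eta\sum_t(\E_tX_t-X_t)-\frac{\eta^2}2\sum_t\E_tX_t^2\big)$ is a supermartingale for $\eta\geq 0$. Markov's inequality with $\eta=a/V$ gives~\eqref{eq:lowtail}. Second, Freedman's inequality~\cite{Freedman} states that martingale differences with $|Y_t|\le B$ satisfy
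\begin{equation}\label{eq:freedman}
\Pr\Big(\sum_tY_t\ge a\ \text{ and }\ \sum_t\E_tY_t^2\le V\Big)\le\exp\Big(-\frac{a^2}{2(V+aB)}\Big).
\end{equation}

We also need two bounds on the weights.

\begin{lemma}\label{lem:basic}
For every $t\in E_s$ and $i\in[K]$,
\[
w_t\le\frac{2Z_t}{L_s}\le\frac2{L_s}\qquad\text{and}\qquad\frac{w_t^2}{\pi_{i,t}}\le\frac{b_{i,t+1}^2-b_{i,t}^2}{L_s}.
\]
\end{lemma}

\begin{proof}
A round $\tau\in E_r$ increases $\sigma$ by $2^{-r}w_\tau Z_\tau\le2^{-r}w_\tau$. Hence $\sigma_t\le1+\sum_{r\le s}2^r\le2^{s+1}$, and the first claim follows from $w_t\le\sigma_tZ_t/(2^sL_s)$.

For the second claim, consider the convex set $\mathcal C=\{y\in(0,\infty)^K:\sum_ky_k^{-2}\le1\}$. It contains $b_1/\sigma_1$ and every $x_t/\sigma_t$. Since
\[
\frac{b_{t+1}}{\sigma_{t+1}}=\frac1{1+\kappa_t}\cdot\frac{b_t}{\sigma_t}+\frac{\kappa_t}{1+\kappa_t}\cdot\frac{x_t}{\sigma_t},
\]
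it contains every $b_t/\sigma_t$, so $\sum_kb_{k,t}^{-2}\le\sigma_t^{-2}$. By~\eqref{eq:pi} and the AM--GM inequality,
\[
\pi_{i,t}\ge\frac14\Big(\frac{\sigma_t^2}{x_{i,t}^2}+\frac{\sigma_t^2}{b_{i,t}^2}\Big)\ge\frac{\sigma_t^2}{2x_{i,t}b_{i,t}}.
\]
Also $w_t^2\le w_t\sigma_tZ_t/(2^sL_s)=\kappa_t\sigma_t^2/L_s$. Therefore $w_t^2/\pi_{i,t}\le2b_{i,t}\kappa_tx_{i,t}/L_s\le(b_{i,t+1}^2-b_{i,t}^2)/L_s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pot}}

\begin{proof}
We drop the index $t$ and write $j=j_t$, $v=w\hat R_j$ and $\rho=v/x_j$. Then $0\le v\le w/\pi_j$ and $w\inp q{\hat R}=q_jv$. We have $\pi_j\ge\frac14(\sigma^2/x_j^2+1/K)\ge\sigma/(2x_j\sqrt K)$ and $w\le\sigma/(\sqrt KL_s)$, so
\[
\rho\le\frac2{L_s}\le\frac1{100},\qquad\kappa\le\frac\kappa Z=\frac w{2^s\sigma}\le\frac1{100}.
\]
Define
\[
d_1=q_jv(1+10\rho),\qquad d_2=\frac{3\kappa\sigma}Z=3\cdot2^{-s}w,\qquad d=d_1+d_2.
\]
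We claim that $\nu_{t+1}\le\nu+d$. Write $\nu+d-U_{i,t+1}=x_i(1+y_i)$, where
\[
y_i=\frac d{x_i}-\big(\kappa+\rho\,\I{i=j}\big)\ge-\frac1{50}.
\]
The sum that defines $\nu_{t+1}$ is decreasing in $\nu_{t+1}$, so the claim follows once we show
\begin{equation}\label{eq:goal}
\sum_ip_i(1+y_i)^{-2}\le(1+\kappa)^{-2}.
\end{equation}

The identity $p_i/x_i=Zq_i/\sigma$ gives $\sum_ip_i/x_i=Z/\sigma$ and $Zd_1/\sigma=p_j\rho(1+10\rho)$. Also $Zd_2/\sigma=3\kappa$. Hence
\[
\sum_ip_iy_i=\frac{Zd}\sigma-\kappa-p_j\rho=10p_j\rho^2+2\kappa.
\]
Next let $x_*=\min_ix_i$. Then $x_*\ge\sigma$ and $q_j=x_j^{-3}/\sum_ix_i^{-3}\le(x_*/x_j)^3\le x_*/x_j$. Thus $d_1/x_*\le1.1\rho$ and $d_2/x_*\le0.03$, and so
\[
\sum_ip_i\frac{d^2}{x_i^2}\le\frac{2(d_1^2+d_2^2)}{x_*}\cdot\frac Z\sigma\le2.42\,p_j\rho^2+0.18\,\kappa.
\]
Each $y_i$ is a difference of two nonnegative numbers, so $y_i^2$ is at most the sum of their squares. This gives
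\[
\sum_ip_iy_i^2\le2.42\,p_j\rho^2+0.18\,\kappa+2\kappa^2+2p_j\rho^2\le5p_j\rho^2+0.2\,\kappa.
\]
For $y\ge-1/50$ we have $(1+y)^{-2}=1-2y+y^2\frac{3+2y}{(1+y)^2}\le1-2y+4y^2$. The left side of~\eqref{eq:goal} is therefore at most $1-4\kappa+0.8\kappa\le1-2\kappa\le(1+\kappa)^{-2}$. This proves the claim.

It remains to bound $d$. Since $v\le4w/p_j$ and $1/x_j=\sqrt{p_j}/\sigma$,
\[
10\,q_jv\rho=\frac{10\,q_jv^2}{x_j}\le10\cdot\frac{p_j^{3/2}}Z\cdot\frac{16w^2}{p_j^2}\cdot\frac{\sqrt{p_j}}\sigma=\frac{160\,w^2}{Z\sigma}\le\frac{160}{L_s}\,2^{-s}w\le2^{-s}w.
\]
Hence $d\le q_jv+4\cdot2^{-s}w$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bonus}}

\begin{proof}
Fix $s$. If $s\le s_0$, let $I_s=E_1\cup\dots\cup E_s$. Otherwise let $I_s=E_{s_0+1}\cup\dots\cup E_s$, and condition on the history up to the end of epoch $s_0$. In both cases the shortlist equals $A_s$ throughout $I_s$, and $A_s$, $k=|A_s|$ and $L_s$ are fixed. Define
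\[
M_{i,s}=\sum_{t\in I_s}w_t\big(R_i(\theta_t)-\hat R_{i,t}\big),\qquad V_i=\sum_{t\in I_s}\frac{w_t^2}{\pi_{i,t}},\qquad b_i=b_{i,T_s+1}.
\]
The variables $X_t=w_t\hat R_{i,t}$ are nonnegative, with $\E_tX_t=w_tR_i(\theta_t)$ and $\E_tX_t^2\le w_t^2/\pi_{i,t}$. Lemma~\ref{lem:basic} and the monotonicity of $(L_r)$ give
\[
L_sV_i\le b_i^2\qquad\text{and}\qquad L_s\sum_{t\in I_s}w_t^2\le2W_s\le\tfrac83\,4^s.
\]
We show that, with probability at least $1-2\delta_s$,
\begin{equation}\label{eq:M}
M_{i,s}\le b_i/2+2^s/4\qquad\text{for all }i\in[K].
\end{equation}

\emph{Groups in $A_s$.} Here $\pi_{i,t}\ge1/(4k)$, so $L_sV_i\le11k4^s$. Let $y_l=2^{s+l}$ for $l=0,\dots,\lceil\log_2(4\sqrt k)\rceil$. There are at most $4k$ such values. By~\eqref{eq:lowtail},
\[
\Pr\big(M_{i,s}\ge y_l/4\text{ and }L_sV_i\le y_l^2\big)\le e^{-L_s/32}\le(\delta_s/k)^2.
\]
The union of these events over $i\in A_s$ and $l$ has probability at most $4\delta_s^2\le\delta_s$. Suppose that none occurs. Given $i\in A_s$, take the least $l$ with $y_l^2\ge L_sV_i$, which exists because the largest $y_l^2$ is at least $16k4^s$. Either $l=0$ or $y_l<2\sqrt{L_sV_i}\le2b_i$. Thus $M_{i,s}<y_l/4\le\max\{2^s/4,b_i/2\}$.

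\emph{Groups outside $A_s$.} Here $b_i>\Gamma$. Since $\pi_{i,t}\ge1/(4K)$, we have $L_sV_i\le11K4^S$. By~\eqref{eq:lowtail},
\[
\Pr(M_{i,s}\ge\Gamma/2)\le\exp\big(-L_s\ln(eK)/88\big)\le\exp\big(-\ln(1/\delta_s)(1+\ln K)\big)\le\delta_s/K.
\]
So with probability at least $1-\delta_s$, all these groups have $M_{i,s}\le b_i/2$. This proves~\eqref{eq:M}.

By a union bound, \eqref{eq:M} holds for all $s$ with probability at least $1-2\delta/5$. The sum $\sum_{t\le T_s}w_t(R_i(\theta_t)-\hat R_{i,t})$ equals $M_{i,s}$ if $s\le s_0$, and $M_{i,s_0}+M_{i,s}$ otherwise. As the bonuses increase, it is at most $b_{i,T_s+1}+2^{s-1}$ in both cases. The lemma now follows from~\eqref{eq:U}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:regret}}

\begin{proof}
Fix $s$, and let sums over $t$ run over $t\le T_s$. Put $L=200\ln(1/\delta_s)$. This number is deterministic and at most $L_r$ for all $r\le s$.

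\emph{Martingale terms.} Let $X_t=w_t\inp{q_t}{\hat R_t}$. We have $q_{j,t}/\pi_{j,t}\le4\sqrt{p_{j,t}}/Z_t\le4/Z_t$ for every $j$, so Lemma~\ref{lem:basic} gives $0\le X_t\le8/L$. Also $\E_tX_t=w_t\phi(\theta_t,q_t)\le w_t$, and hence $\E_tX_t^2\le8w_t/L$.

For $\theta\in\{\theta^*,\theta^\circ\}$, let $X_t^\theta=w_t(\ell(\theta,z_t)-\ell(\theta_t,z_t))$. Then $|X_t^\theta|\le w_t\le2/L$ and $\E_tX_t^\theta=w_t(\phi(\theta,q_t)-\phi(\theta_t,q_t))$.

After centering, each of these three sequences is bounded by $B=8/L$ and has total conditional variance at most $V=11\cdot4^s/L$. By~\eqref{eq:freedman}, each centered sum exceeds $2^s$ with probability at most $e^{-L/30}\le\delta_s$. Let $\gG$ be the event that no centered sum exceeds $2^s$ for any $s$ and that the conclusion of Lemma~\ref{lem:bonus} holds. Then $\Pr(\gG)\ge1-3\delta/5-2\delta/5=1-\delta$. We work on $\gG$ from now on.

\emph{The max-player.} We have $\nu_1=2$ and $\sum_{r\le s}2^{-r}4^r=2^{s+1}-2$. Summing Lemma~\ref{lem:pot} gives $\nu_{T_s+1}\le\sum_tX_t+8\cdot2^s$. Since $U_{i,T_s+1}<\nu_{T_s+1}$, Lemma~\ref{lem:bonus} yields
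\begin{equation}\label{eq:max}
\max_i\sum_tw_tR_i(\theta_t)\le\sum_tw_t\phi(\theta_t,q_t)+10\cdot2^s.
\end{equation}

\emph{The min-player.} On a set of diameter at most $2D$, online gradient descent with non-increasing steps $\eta_t$ and subgradients $g_t$ has regret at most $2D^2/\eta_T+\frac12\sum_{t\le T}\eta_t\|g_t\|_2^2$ after $T$ rounds~\cite{Zink}. We apply this to the losses $w_t\ell(\cdot,z_t)$, with $\eta_t=D^22^{-r}$ for $t\in E_r$. Since $w_tD^2G^2\le1$, we get $-\sum_tX_t^\theta\le2\cdot2^s+\frac12\sum_{r\le s}2^{-r}4^r\le3\cdot2^s$. Hence
\[
\sum_tw_t\big(\phi(\theta_t,q_t)-\phi(\theta,q_t)\big)\le4\cdot2^s.
\]
Adding this to~\eqref{eq:max} proves~\eqref{eq:regret}.

\emph{Consequences.} By convexity, the left side of~\eqref{eq:regret} is at least $W_s\gL(\sum_tw_t\theta_t/W_s)$. Taking $s=S$ and $\theta=\theta^*$ gives $\gL(\bar\theta)\le\gL(\theta^*)+14\cdot2^{-S}\le\gL(\theta^*)+\eps$.

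For any $s$, the left side of~\eqref{eq:regret} is likewise at least $W_s\gL(\theta^*)$, while $\phi(\theta^\circ,q_t)\le\gL(\theta^*)+\eps-\inp{q_t}\Delta$. Since $\eps2^s\le28$,
\[
\sum_tw_t\inp{q_t}\Delta\le14\cdot2^s+\eps W_s\le52\cdot2^s.
\]
All terms on the left are nonnegative. Restricting the sum to $E_s$ and adding $2^{-s}\sum_{t\in E_s}w_t=2^s$ gives~\eqref{eq:self}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rounds}}

\begin{proof}
Write $H_s=H(2^{-s})$, so that $K/4\le H_0\le H_1\le\cdots$. With $a_i=\Delta_i+2^{-s}$, H\"older's inequality gives
\[
1=\sum_i\big(p_{i,t}^{3/2}a_i\big)^{2/3}\big(a_i^{-2}\big)^{1/3}\le\Big(Z_t\sum_iq_{i,t}a_i\Big)^{2/3}H_s^{1/3}.
\]
Thus $1/Z_t\le\sqrt{H_s}\sum_iq_{i,t}a_i$, and~\eqref{eq:self} implies
\begin{equation}\label{eq:invZ}
\sum_{t\in E_s}\frac{w_t}{Z_t}\le c\,2^s\sqrt{H_s}.
\end{equation}
By the update of $\sigma_t$ and the Cauchy--Schwarz inequality,
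\[
\sigma_{T_s+1}\ge2^{-s}\sum_{t\in E_s}w_tZ_t\ge2^{-s}\,\frac{(4^s)^2}{\sum_{t\in E_s}w_t/Z_t}\ge\frac{4^s}{c\sqrt{H_s}}.
\]
With $T_0=0$, the resulting bound also holds for $s=0$, because $\sigma_1=K^{-1/2}$ and $H_0\ge K/4$. Applying it to $s-1$ shows that
\begin{equation}\label{eq:invsigma}
1/\sigma_t\le4c\,4^{-s}\sqrt{H_s}\qquad\text{for all }t\in E_s.
\end{equation}
In every round of $E_s$ except possibly the last, $w_t$ equals one of the first three terms in its definition. Therefore, by~\eqref{eq:invZ} and~\eqref{eq:invsigma},
\[
|E_s|-1\le\sum_{t\in E_s}w_t\left(\frac{2^sL_s}{\sigma_tZ_t}+\frac{\sqrt KL_s}{\sigma_t}+D^2G^2\right)\le4c^2L_sH_s+4cL_s\sqrt{KH_s}+4^sD^2G^2.
\]
The lemma follows from $K\le4H_s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:short}}

\begin{proof}
Let $s=s_0$ and let $i$ satisfy $\Delta_i\ge K^5\eps$. For $t\in E_s$, the relations $\sqrt{p_{i,t}}=(Z_tq_{i,t})^{1/3}$ and $Z_t\ge K^{-1/2}$ give
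\[
\kappa_tx_{i,t}=\frac{2^{-s}w_tZ_t}{\sqrt{p_{i,t}}}\ge2^{-s}K^{-1/3}\,w_t\,q_{i,t}^{-1/3}.
\]
By~\eqref{eq:self}, $4^{-s}\sum_{t\in E_s}w_tq_{i,t}\le c\,2^{-s}/\Delta_i$. Jensen's inequality for $y\mapsto y^{-1/3}$ then yields
\[
b_{i,T_s+1}\ge2^sK^{-1/3}\big(2^s\Delta_i/c\big)^{1/3}.
\]
Since $4^{s_0}\ge4^S/(4K)$ and $2^S\Delta_i\ge14K^5$, it follows that
\[
b_{i,T_{s_0}+1}^3\ge\frac{16^{s_0}\Delta_i}{cK}\ge\frac{16^S\Delta_i}{16cK^3}\ge\frac{14}{16c}\,8^SK^2.
\]
This exceeds $\Gamma^3=8^S(K\ln(eK))^{3/2}$ once $K$ is larger than an absolute constant $K_0$. In that case the shortlist contains only group $1$ and groups counted by $m$. Otherwise its size is at most $K\le K_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We work on $\gG$, where the output is $\eps$-optimal by Lemma~\ref{lem:regret}. Index the epochs by $j=S-s$. We first check that
\begin{equation}\label{eq:L}
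L_s=O\big(\ln(m/\delta)+j\big).
\end{equation}
Since $\ln(1/\delta_s)=O(\ln(1/\delta)+j)$, it is enough to bound $\ln|A_s|$. For $s>s_0$ we use Lemma~\ref{lem:short}. If $s\le s_0$ and $s_0=S-\lceil\log_4K\rceil$, then $j\ge\log_4K$, so $\ln K=O(j)$. In the remaining case $S\le\lceil\log_4K\rceil$, so $14/\eps\le2\sqrt K$. Then $K^5\eps>1$ and $m=K$. This proves~\eqref{eq:L}.

Since $2^{-s}\ge2^j\eps/28$, we have $H(2^{-s})\le28^2H(2^j\eps)$. Each round uses two samples and $L_sH(2^{-s})\ge1$. By Lemma~\ref{lem:rounds}, the number of samples is thus
\begin{equation}\label{eq:total}
O\Big(\frac{D^2G^2}{\eps^2}+\sum_{j\ge0}\big(\ln(m/\delta)+j\big)H(2^j\eps)\Big).
\end{equation}

Fix $i$ and consider $\sum_{j\ge0}(\Delta_i+2^j\eps)^{-2}$. At most $1+\log_2(1+\Delta_i/\eps)$ indices have $2^j\eps\le\Delta_i+\eps$, and each contributes at most $(\Delta_i+\eps)^{-2}$. The other terms are bounded by a geometric series with sum at most $\frac43(\Delta_i+\eps)^{-2}$. Hence $\sum_jH(2^j\eps)=O(\bar H)$.

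This also bounds $\sum_{j\le\log_2m}jH(2^j\eps)$ by $O(\bar H\ln m)$. For $j>\log_2m$, the definition of $m$ gives
\[
H(2^j\eps)\le\frac m{4^j\eps^2}+\frac K{(K^5+2^j)^2\eps^2}\le\frac{2\cdot2^{-j}}{\eps^2}.
\]
So $\sum_{j>\log_2m}jH(2^j\eps)=O(\eps^{-2})=O(\bar H)$. Substituting these bounds into~\eqref{eq:total} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lbgap}}\label{app:lbgap}

\begin{proof}
As in~\cite{Soma}, we use linear risks with opposite slopes. Let $\Theta=[0,D]$ and $u=\theta/D$. For $z=(a,\xi)\in\{-1,1\}\times\{0,1\}$, let
\[
\ell(\theta,z)=\tfrac14+3\eps au+\tfrac12\xi.
\]
This loss is affine in $\theta$, lies in $[0,1]$, and is $G$-Lipschitz. In the base instance, group $1$ has $a=1$, all other groups have $a=-1$, and group $i$ has $\xi\sim\mathrm{Bernoulli}(\frac12-2\Delta_i)$. Thus
\[
R_1=\tfrac12+3\eps u,\qquad R_i=\tfrac12-\Delta_i-3\eps u\quad(i\ge2).
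\]
The unique optimum is $u=0$, its gaps are $\Delta$, and $\theta$ is $\eps$-optimal exactly when $u\le1/3$.

For $i\ge2$, the $i$-th alternative instance changes the mean of $\xi$ in group $i$ to $\frac12+12\eps$. There $\gL=R_i=\frac12+6\eps-3\eps u$, so $\theta$ is $\eps$-optimal exactly when $u\ge2/3$. Both means of $\xi$ lie in $[\frac14,\frac34]$, so the KL divergence between the two versions of $\gP_i$ is at most $\frac{16}3(2\Delta_i+12\eps)^2\le768(\Delta_i+\eps)^2$.

Halt the algorithm if it asks for more than $N$ samples, and let $N_i$ count its samples from group $i$. The event that it returns some $u\le1/3$ has probability at least $1-\delta$ in the base instance and at most $\delta$ in each alternative. The chain rule and the data-processing inequality for KL divergence give
\[
768(\Delta_i+\eps)^2\,\E[N_i]\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge\frac12\ln\frac1\delta,
\]
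where the expectation is in the base instance. The theorem follows from $\sum_i\E[N_i]\le N$.
\end{proof}

\section{Proofs for Section~\ref{sec:sparse}}\label{app:sparse}

\subsection{Proof of Corollary~\ref{cor:sparse}}

\begin{proof}
Let $\theta^\circ$ be the hypothesis at which sparsity holds. Since $\ln(e+y)/(1+y)^2$ is decreasing,
\[
\bar H\le\frac\beta{\eps^2}+\frac{K\ln(e+\lambda/\eps)}{(\lambda+\eps)^2}.
\]
If $\lambda/\eps<K/\beta$, the logarithm equals $J$. Otherwise, $\ln(e+y)\le1+y$ bounds the second term by $K/(\lambda\eps)\le\beta/\eps^2$, so $\bar H\le2\beta/\eps^2$. Theorem~\ref{thm:main} and $m\le K$ give the first two claims. If $\eps\le\lambda/K^5$, then $\bar H\le2\beta/\eps^2$ and also $m\le\beta$, which gives~\eqref{eq:tight}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lbsparse}}

We need a lemma on learning the biases of several coins. Bounds of this kind are classical (see, e.g.,~\cite{FRPU}), and we include a short proof.

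\begin{lemma}\label{lem:coins}
Let $v$ be uniform on $\{-1,1\}^d$ and let $0<\gamma\le1/2$. Coin $k$ has outcomes in $\{-1,1\}$ with mean $\gamma v_k$. A randomized procedure makes at most $N$ adaptively chosen tosses and outputs $\hat v\in\{-1,1\}^d$. With $M=4\gamma^2N/d$,
\[
\text{(a)}\quad\frac1d\sum_k\Pr(\hat v_k\ne v_k)\ge\frac1{1+e^{M+1}},\qquad\qquad
\text{(b)}\quad\Pr(\hat v\ne v)\ge\frac14\min\{1,de^{-2M-2}\}.
\]
\end{lemma}

\begin{proof}
Let $N_k$ be the number of tosses of coin $k$, and let $\Lambda_k$ be their log-likelihood ratio for $v_k$ against $-v_k$. One toss has KL divergence $\gamma\ln\frac{1+\gamma}{1-\gamma}\le4\gamma^2$. Optional stopping gives $\E\Lambda_k\le4\gamma^2\E N_k$ and $\E e^{-\Lambda_k}=1$. Since $|y|\le y+e^{-y}$ for all real $y$, the average $\bar\Lambda=\frac1d\sum_k|\Lambda_k|$ satisfies $\E\bar\Lambda\le M+1$.

The transcript determines each $|\Lambda_k|$. Given the transcript, the signs $v_k$ are independent, and the less likely value of $v_k$ has probability $1/(1+e^{|\Lambda_k|})$. This is a convex and decreasing function of $|\Lambda_k|$, so Jensen's inequality gives (a).

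Given the transcript, the probability that $\hat v=v$ is at most
\[
\prod_k\big(1+e^{-|\Lambda_k|}\big)^{-1}\le\Big(1+\sum_ke^{-|\Lambda_k|}\Big)^{-1}\le\big(1+de^{-\bar\Lambda}\big)^{-1}.
\]
By Markov's inequality, $\bar\Lambda\le2M+2$ with probability at least $1/2$. Part (b) follows from $y/(1+y)\ge\frac12\min\{1,y\}$ for $y\geq0$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:lbsparse})]
We bound $N$ below by each of the three terms separately. The algorithm is halted if it asks for more than $N$ samples; in the last two constructions it then outputs an arbitrary hypothesis. A \emph{null group} always returns a fixed sample whose loss is identically zero.

\emph{The term $K\ln(1/\delta)/\lambda^2$.} Use the construction of Appendix~\ref{app:lbgap} with $\Delta_i=\lambda$ for all $i\ge2$. The base instance is globally $(\lambda,\beta)$-sparse with $B=\{1\}$, and so is the $i$-th alternative with $B=\{1,i\}$. That proof uses correctness only on these instances. As $\eps\le\lambda$, it gives $N=\Omega(K\ln(1/\delta)/\lambda^2)$.

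\emph{The term $\beta\ln(\beta/\delta)/\eps^2$.} Let $d=\lfloor\beta/2\rfloor$, $\Theta=[-D/\sqrt d,D/\sqrt d]^d$ and $u=\sqrt d\,\theta/D$. For each $k\in[d]$ and $a\in\{-1,1\}$, one group returns $z=(k,a,\xi)$, where $\xi$ is a toss of coin $k$ with $\gamma=8\eps$. The other groups are null. The loss
\[
\ell(\theta,z)=\tfrac12+a\big(2\eps u_k-\tfrac14\xi\big)
\]
is affine, lies in $[0,1]$, and has Lipschitz constant $2\eps\sqrt d/D\le G$. Group $(k,a)$ has risk $\frac12+2\eps a(u_k-v_k)\ge\lambda$, so the instance is globally $(\lambda,\beta)$-sparse. Moreover $\gL(\theta)=\frac12+2\eps\|u-v\|_\infty$, so the signs of any $\eps$-optimal hypothesis equal $v$.

Lemma~\ref{lem:coins}(b) now gives $de^{-2M-2}\le4\delta$. Since $\delta\le1/100$,
\[
2M\ge\ln(d/\delta)-\ln4-2\ge\tfrac14\ln(d/\delta).
\]
Hence $N=dM/(4\gamma^2)=\Omega(\beta\ln(\beta/\delta)/\eps^2)$.

\emph{The term $D^2G^2/\eps^2$.} If $DG<1$, the previous bound suffices. Otherwise let $d=\lfloor D^2G^2\rfloor$, $\Theta=[-1/G,1/G]^d$ and $u=G\theta$. Group $1$ returns $z=(k,\xi)$, where $k$ is uniform on $[d]$ and $\xi$ is a toss of coin $k$ with $\gamma=40\eps$. The other groups are null. The loss $\ell(\theta,z)=\frac12-\frac14\xi u_k$ is affine and $G$-Lipschitz and lies in $[\frac14,\frac34]$, so the instance is globally $(\lambda,1)$-sparse. We have
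\[
\gL(\theta)-\gL(\theta^*)=\frac{10\eps}d\sum_k(1-u_kv_k).
\]
The signs of an $\eps$-optimal hypothesis therefore differ from $v$ in at most a tenth of the coordinates. So the expected fraction of wrong signs is at most $0.1+\delta\le0.11<1/(1+e^2)$. Lemma~\ref{lem:coins}(a) forces $M>1$, that is, $N>d/(4\gamma^2)=\Omega(D^2G^2/\eps^2)$.
\end{proof}

\end{document}
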